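# Nonlinear Component Analysis with Boundedly Dependent Sources: Existence and Uniqueness under Holomorphic Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a single distribution determines the latent components of a nonlinear mixture, if the components may be dependent and may have any dimensions. The data form a random vector in $\mathbb C^n$ with a positive continuous density and a finite moment of some positive order. The mixing is holomorphic and bijective, and otherwise unrestricted. Independence is replaced by *bounded dependence*: the joint law of the components lies within a constant factor of a product law. The constant may be unknown and arbitrarily large. We prove that every such vector decomposes into irreducible components and one part that is Gaussian up to a bounded factor. The decomposition is unique up to order and component-wise transformations. In particular, boundedly dependent complex scalar sources satisfying these assumptions are identified exactly, up to order, scale and shift, if at most one is Gaussian up to a bounded factor. The same proof gives existence and uniqueness for holomorphic independent subspace analysis.

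**Keywords:** independent component analysis, dependent sources, independent subspace analysis, identifiability, several complex variables.

## 1 Introduction

Independent component analysis (ICA) explains an observed random vector by the model

$$\mathbf x=\mathbf f(\mathbf s), \tag{1}$$

in which the sources $s_1,\dots,s_n$ are independent and the invertible mixing function $\mathbf f$ is unknown. For linear $\mathbf f$, the sources are identifiable when at most one is Gaussian (Comon, 1994; for complex data, see Eriksson and Koivunen, 2006). The linear theory also has a form that assumes no model: a nondegenerate random vector with finite variance splits, in essentially one way, into irreducible independent subspaces and a Gaussian part (Gutch and Theis, 2012).

Hyvärinen and Pajunen (1999) showed that for unrestricted $\mathbf f$, solutions always exist and are far from unique. They recovered uniqueness up to a rotation for conformal mixtures of two real sources with known bounded supports. They also observed that this part of their argument needs no independence. This suggests that, for complex analytic mixing, something much coarser than independence may determine the sources. On bounded domains the product shape of the support is already rigid (Cartan, 1936). For a density that is positive on all of $\mathbb C^n$, however, the support carries no information.

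Later identifiability results use auxiliary variables (Hyvärinen et al., 2019) or restrict the mixing. For independent sources, they cover post-nonlinear mixtures (Taleb and Jutten, 1999), conformal maps (Buchholz et al., 2022), and real analytic maps when the source density is known and has kinks (Manring and Huang, 2026). Dependent sources are treated by Kivva et al. (2022) for Gaussian mixtures under piecewise affine maps. They are also treated by Simon et al. (2026), for orthogonal Jacobians with further conditions on the maps and the support.

Here we take the data to be complex and $\mathbf f$ to be an *automorphism* of $\mathbb C^n$, that is, a holomorphic bijection. For $n\ge2$ these maps form an infinite-dimensional group. It contains all compositions of invertible complex linear maps and coupling layers

$$(z',z'')\mapsto\big(z',\;e^{a(z')}z''+b(z')\big),\qquad a,b\text{ entire}.$$

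We call the sources *boundedly dependent* if their joint law lies between two positive multiples of a product law. Equivalently, they are drawn independently, and each draw is then kept with a probability that depends arbitrarily on all the sources but is bounded below.

In Section 2 we construct a finest decomposition into boundedly dependent components, and show that automorphisms can approximate every spurious solution of nonlinear ICA. Section 3 contains the main result: for a positive continuous density with a moment of some positive order, the finest decomposition is nevertheless unique. The conclusion is exact, however large the bound on the dependence. We know of no earlier identifiability theorem for nonlinear mixtures that allows such dependence on an unbounded domain together with components of unknown dimensions. Section 4 gives examples and counterexamples, and Section 5 discusses the scope of the results.

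## 2 Existence

### 2.1 Construction of a solution

For measures, or nonnegative functions, write $\mu\asymp\nu$ if $c^{-1}\nu\le\mu\le c\nu$ for some constant $c$. Random variables are boundedly dependent if their joint law is $\asymp$ a product of probability measures. Taking marginals preserves $\asymp$. Hence the product can always be taken to be that of the marginals, and any subfamily of a boundedly dependent family is boundedly dependent.

Let $\mathbf x$ take values in a connected complex manifold. We use four notions.

- A *decomposition* of $\mathbf x$ is a biholomorphic map $\mathbf g$ onto a product $Y_1\times\dots\times Y_m$ of complex manifolds such that the components $y_i=g_i(\mathbf x)$ are boundedly dependent. A factor may be a single point.
- A component is *irreducible* if it has positive dimension and has no decomposition into two components of positive dimension.
- A component is *nearly Gaussian* if some biholomorphic map onto $\mathbb C^k$ gives it a law $\asymp\gamma$, where $\gamma$ is a nondegenerate Gaussian law on $\mathbb R^{2k}$.
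- A decomposition $(y_0,y_1,\dots,y_r)$ is *prime* if $y_0\in\mathbb C^k$ has law $\asymp\gamma$ for such a $\gamma$, and $y_1,\dots,y_r$ are irreducible and not nearly Gaussian. We allow $k=0$ or $r=0$.

Two Gaussian laws that are $\asymp$ are equal, since a bounded polynomial is constant. Thus $\gamma$ is determined by $y_0$.

Each notion also has an *exact version*, obtained by replacing $\asymp$ with equality. Components are then independent, and "nearly Gaussian" becomes "Gaussian".

**Theorem 1** *Every random vector in $\mathbb C^n$ has a prime decomposition, in either version.*

**Proof.** Start with $\mathbf x$ as the only component. Whenever a component is reducible, replace it by the two components of a nontrivial decomposition. The resulting family is again boundedly dependent, or independent in the exact version. The process stops after at most $n-1$ steps. Collect the nearly Gaussian components into $y_0$. $\square$

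The result may consist of a single component. The construction involves arbitrary choices, and the substance of this paper is that they do not matter.

### 2.2 Non-uniqueness of approximate solutions

Uniqueness cannot be explained by a lack of approximation power. The following is a holomorphic variant of the universality of coupling flows (Teshima et al., 2020).

**Proposition 1** *Let $n\ge2$, let $\mathbf x$ have a density on $\mathbb C^n$, and let $T:\mathbb C^n\to\mathbb C^n$ be measurable. For every $\varepsilon>0$ there is a polynomial automorphism $\mathbf g$ with $P(|\mathbf g(\mathbf x)-T(\mathbf x)|>\varepsilon)<\varepsilon$.*

**Proof.** Shrink the closed squares of a grid in $\mathbb C$ slightly, and call a product of such squares a cell. By Runge's theorem in each coordinate, a function that is constant on each of finitely many cells is a uniform limit of polynomials there.

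Write $z=(z',z'')\in\mathbb C\times\mathbb C^{n-1}$. For a fine grid, we can choose finitely many cells $K_j$ and points $t_j$ with distinct $t_j'$ such that, with probability above $1-\varepsilon$, we have $\mathbf x\in K_j$ and $|T(\mathbf x)-t_j|<\varepsilon/2$ for some $j$. Apply three maps, with polynomials $b_1,b_2,b_3$ and a small $\delta>0$:

1. $z''\mapsto z''+b_1(z')$, where $b_1$ is close to a grid vector on each square. Choose these vectors so that different $K_j$ now have their $z''$ in different, slightly enlarged, cells.
2. $z'\mapsto\delta z'+b_2(z'')$, where $b_2$ is close to $t_j'$ on the $j$th of these cells.
3. $z''\mapsto\delta z''+b_3(z')$, where $b_3$ is close to $t_j''$ near $t_j'$.

Each $K_j$ ends within $\varepsilon/2$ of $t_j$. $\square$

So all the spurious solutions of Hyvärinen and Pajunen (1999) are limits in probability of automorphisms.

## 3 Uniqueness

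### 3.1 Assumptions

We make two assumptions on the random vector $\mathbf x\in\mathbb C^n$.

1. It has a positive continuous density.
2. There are $q>0$ and an automorphism $\mathbf h$ with $E|\mathbf h(\mathbf x)|^q<\infty$.

In model (1), it is enough that $\mathbf s$ has a positive continuous density and some moment. The growth of $\mathbf f$ is not restricted.

**Theorem 2** *Under Assumptions 1 and 2, let $(y_0,\dots,y_r)$ be a prime decomposition of $\mathbf x$, where $y_0\in\mathbb C^k$ has law $\asymp\gamma$. Let $(\tilde y_1,\dots,\tilde y_m)$ be any decomposition of $\mathbf x$. Then there exist*

- *a partition $I_1,\dots,I_m$ of $\{1,\dots,r\}$, with empty parts allowed, and*
- *projections $Q_1,\dots,Q_m$ onto the summands of a complex linear direct sum decomposition of $\mathbb C^k$, which are independent under $\gamma$,*

*such that each $\tilde y_i$ is a biholomorphic function of $\big(Q_iy_0,(y_j)_{j\in I_i}\big)$.*

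*In particular, two prime decompositions differ only by an affine map of $y_0$, a permutation of $y_1,\dots,y_r$, and a biholomorphic map of each of them. The same statements hold in the exact version.*

Conversely, every such partition and family of projections gives a decomposition, so the theorem lists all solutions. Its form is that of the decomposition theorem of de Rham (1952), with the Gaussian part in place of the Euclidean factor.

For scalar sources we obtain an exact criterion. The *circularity coefficient* of a nearly Gaussian scalar source is $|E\zeta^2|/E|\zeta|^2$, where $\zeta$ has the associated Gaussian law, centered.

**Corollary 1** *Let $\mathbf s\in\mathbb C^n$ have a positive continuous density, a finite moment of some positive order, and boundedly dependent coordinates. Let $\mathbf f,\tilde{\mathbf f}$ be automorphisms. Suppose that $\tilde{\mathbf s}$ has boundedly dependent coordinates and that $\tilde{\mathbf f}(\tilde{\mathbf s})$ has the law of $\mathbf f(\mathbf s)$. Then $\tilde{\mathbf f}^{-1}\circ\mathbf f$ is affine.*

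*This map is a permutation, scaling and shift of the coordinates for every such pair $(\tilde{\mathbf f},\tilde{\mathbf s})$ if and only if no two nearly Gaussian coordinates of $\mathbf s$ have the same circularity coefficient.*

The proof compares two decompositions with two factors each. Section 3.2 shows that they have a common refinement, apart from one factor on which both are linear. Section 3.3 shows that this factor is nearly Gaussian.

### 3.2 Using properties of holomorphic mappings

After applying an automorphism, we may assume $E|\mathbf x|^q<\infty$. Write $M=\mathbb C^n$, and let $\mu$ be the law of $\mathbf x$.

A *splitting* is a decomposition $M=A\times B$ with two factors. Let $P$ be the projection of each tangent space onto $TA$ along $TB$, and put

$$m_P\big((a,b),(a',b')\big)=(a,b').$$

This operation satisfies

$$m(z,z)=z,\qquad m\big(m(z_1,z_2),m(z_3,z_4)\big)=m(z_1,z_4). \tag{2}$$

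Conversely, every holomorphic operation satisfying (2) on a connected complex manifold comes from a product structure. Indeed, for a base point $o$, the maps $m(\cdot,o)$ and $m(o,\cdot)$ are holomorphic retractions. Their images are therefore submanifolds (Rossi, 1963). The map $z\mapsto(m(z,o),m(o,z))$ onto the product of these images has inverse $m$. This way of encoding products comes from universal algebra (Chang et al., 1964).

We now attach a function and a norm to a distribution. Let $\nu$ be a probability measure on a connected complex manifold, with density locally bounded below. Let $\mathcal B$ be the set of holomorphic functions $F$ with $\int|F|^q\,d\nu\le1$. For a point $z$ and a tangent vector $u$ at $z$, define

$$\kappa(z)=\sup_{F\in\mathcal B}|F(z)|,\qquad \phi=\log\kappa,\qquad \|u\|_z=\frac1{\kappa(z)}\sup_{F\in\mathcal B,\ F(z)=0}|dF_z(u)|. \tag{3}$$

These are weighted $L^q$ versions of the Bergman kernel and metric (see Chen and Zhang, 2022). On $M$ we use $\nu=\mu$, and on a factor we use the marginal law.

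**Lemma 1** *On $M$, the function $\phi$ is nonnegative and locally bounded, $\phi(z)\ge\log(1+|z|)-O(1)$, and each $\|\cdot\|_z$ is a norm. For every splitting, uniformly in all arguments,*

$$\phi(a,b)=\phi_A(a)+\phi_B(b)+O(1), \tag{4}$$

$$\|(u_A,u_B)\|_{(a,b)}\asymp\|u_A\|_a+\|u_B\|_b. \tag{5}$$

**Proof.** Since $|F|^q$ is subharmonic, $\mathcal B$ is locally uniformly bounded. By Cauchy's estimates, both suprema in (3) are finite. Testing with constant and affine functions gives the lower bounds on $\phi$ and the positivity of the norm.

Replacing a measure by a comparable one changes both suprema by bounded factors. We may therefore prove (4) and (5) for $\mu_A\otimes\mu_B$. For $F\in\mathcal B$,

$$|F(a',b)|^q\le\kappa_B(b)^q\int|F(a',b')|^q\,d\mu_B(b').$$

Integrating over $a'$ shows that $F(\cdot,b)/\kappa_B(b)$ belongs to the set $\mathcal B$ of $A$. Hence $\kappa\le\kappa_A\kappa_B$, and testing with products $F_AF_B$ gives equality.

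The same observation, for $F$ vanishing at $(a,b)$, gives $\|(u_A,0)\|\le\|u_A\|_a$. Products with $F_A(a)=0$ give $\|(u_A,u_B)\|\ge\|u_A\|_a$. The symmetric estimates and the triangle inequality prove (5). $\square$

Call a holomorphic vector field, one-form or field of endomorphisms on $M$ *bounded* if it is uniformly bounded in the norms $\|\cdot\|_z$. By (5), the projection of every splitting is bounded.

The next lemma turns bounds into identities. It plays the role that the rigidity lemma plays for complete varieties (Mumford, 1970).

**Lemma 2** *Fix a splitting $M=A\times B$. The $TA$-component of a bounded vector field depends only on $a$. So do the restriction to $TA$ of a bounded one-form and the block $TA\to TA$ of a bounded endomorphism. The same holds for $B$. Consequently, for bounded vector fields $X,X'$,*

$$dm_P\big(X(z),X'(w)\big)=\big(PX+(1-P)X'\big)\big(m_P(z,w)\big). \tag{6}$$

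**Proof.** For fixed $a$, each of these objects is a holomorphic function of $b$ with values in a fixed finite-dimensional space. It is bounded by (5). Its pullback to $\mathbb C^n$ is constant by Liouville's theorem. Both sides of (6) equal $(X_A(a),X'_B(b'))$, where $z=(a,b)$ and $w=(a',b')$. $\square$

From now on, fix two splittings $M=A\times B=C\times D$, with projections $P$ and $Q$. Put

$$Z=PQ-QP=N-N',\qquad N=PQ(1-P),\quad N'=(1-P)QP.$$

Direct multiplication gives

$$PZ=Z(1-P),\qquad QZ=Z(1-Q). \tag{7}$$

Hence the kernel and image of every power of $Z$ are invariant under $P$ and $Q$. The next lemma rules out triangular relations between the two splittings.

**Lemma 3** *At every point $o$, we have $T_oM=\ker Z\oplus\operatorname{im}Z$.*

**Proof.** Let $\pi_A=m_P(\cdot,o)$ and $\pi_B=m_P(o,\cdot)$, and define $\pi_C,\pi_D$ in the same way from $m_Q$. These maps fix $o$ and have derivatives $P,1-P,Q,1-Q$ there. By (4),

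$$\phi=\phi\circ\pi_A+\phi\circ\pi_B+O(1)=\phi\circ\pi_C+\phi\circ\pi_D+O(1).$$

Put $h=\pi_A\pi_C\pi_A$ and $e=\pi_D\pi_A$. Since $\phi\ge0$, there is a constant $c$ with $\phi(z)\ge\phi(hz)+\phi(ez)-c$ for all $z$. Iteration gives

$$\sum_{j=0}^{J-1}\phi(eh^jz)\le\phi(z)+cJ. \tag{8}$$

Let $L=PQP$ at $o$, and let $u$ lie in the generalized eigenspace of $L$ for the eigenvalue $1$. Then $Pu=u$. We claim that also $Qu=u$.

For a linear functional $\lambda$, consider the entire functions

$$F_j(t)=\lambda\big(eh^j(o+tu)-o\big).$$

They satisfy $F_j(0)=0$, and $F_j'(0)=\lambda((1-Q)L^ju)$ is a polynomial in $j$. If this polynomial is not identically zero, then $|F_j'(0)|\ge\varepsilon>0$ for all $j\ge j_0$. For these $j$, Jensen's inequality gives

$$\log(\varepsilon R)\le\frac1{2\pi}\int_0^{2\pi}\log|F_j(Re^{i\alpha})|\,d\alpha.$$

By Lemma 1, $\log|F_j(t)|\le\phi(eh^j(o+tu))+c'$, with $c'\ge0$ independent of $j$ and $t$. Summing over $j_0\le j<J$ and using (8), we obtain

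$$(J-j_0)\log(\varepsilon R)\le\sup_{|t|=R}\phi(o+tu)+(c+c')J.$$

Divide by $J$ and let $J\to\infty$. This gives $\log(\varepsilon R)\le c+c'$ for every $R$, which is impossible. So the polynomial vanishes for every $\lambda$, and $j=0$ gives the claim.

On $\operatorname{im}P$ we have $Z^2=-L(1-L)$. The part of the generalized kernel of $Z$ in $\operatorname{im}P$ is therefore the sum of the generalized eigenspaces of $L|_{\operatorname{im}P}$ for $1$ and $0$. The first lies in $\operatorname{im}Q$ by the claim. The second lies in $\operatorname{im}(1-Q)$, by the claim with $C$ and $D$ exchanged. The same argument applies to $\operatorname{im}(1-P)$.

Thus the generalized kernel of $Z$ is spanned by common eigenvectors of $P$ and $Q$. So $Z$ vanishes on it, which proves the lemma. $\square$

**Lemma 4** *There are a finite-dimensional complex vector space $V$ and a biholomorphism $M\cong V\times M'$ under which $m_P$ and $m_Q$ act factor by factor. On $V$ they are $Pv+(1-P)v'$ and $Qv+(1-Q)v'$, for linear projections $P,Q$ with $PQ-QP$ invertible. On the tangent spaces of $M'$, we have $Z=0$.*

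**Proof.** *Step 1: the space $V$.* Since $Z$ is bounded, the coefficients of its characteristic polynomial are bounded entire functions, hence constants. Write this polynomial as $t^l\chi(t)$ with $\chi(0)\ne0$. By Lemma 3,

$$\Pi=1-\chi(Z)/\chi(0)$$

is the projection onto $\operatorname{im}Z$ along $\ker Z$. It is bounded, and it commutes with $P$ and $Q$ by (7).

Let $V$ be the space of bounded vector fields $X$ with $\Pi X=X$. We claim that, for every $w$, evaluation at $w$ is an isomorphism of $V$ onto $\operatorname{im}Z(w)$.

For $z=(a,b)$ and $w=(a',b')$, define $\Theta(z,w):T_wM\to T_zM$ by

$$\Theta(z,w)u=\big(N(a,b')u_B,\;-N'(a',b)u_A\big).$$

This map is holomorphic in $(z,w)$, it is uniformly bounded by (5), and $\Theta(w,w)=Z(w)$. The field $\Pi\,\Theta(\cdot,w)u$ belongs to $V$ and has the value $Z(w)u$ at $w$. So evaluation is onto.

For $X\in V$, the map $z\mapsto\Theta(w,z)X(z)\in T_wM$ is bounded and entire. Therefore

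$$\Theta(w,z)X(z)=Z(w)X(w)\qquad\text{for all }z,w. \tag{9}$$

If $X$ vanishes at one point, then $ZX=0$ everywhere, and so $X=0$. This proves the claim. It follows that $P$ and $Q$ act on the finite-dimensional space $V$, and that $Z$ is invertible there.

*Step 2: linear coordinates.* For $u\in T_zM$, let $\theta(u)\in V$ be the field whose value at $z$ is $\Pi u$. By (9), $\theta(u)$ is obtained from $\Theta(w,z)\Pi u$, for a fixed $w$, by a fixed linear isomorphism. Hence $\theta$ is a bounded holomorphic $V$-valued one-form.

We have $P\theta=\theta\circ P$. By Lemma 2, this form is pulled back from $A$, and $(1-P)\theta$ is pulled back from $B$. So $\omega=d\theta$ satisfies

$$P\omega(u,u')=\omega(Pu,u')=\omega(u,Pu'),$$

and likewise for $Q$. Consequently

$$PQ\,\omega(u,u')=\omega(Qu,Pu')=QP\,\omega(u,u').$$

Since $Z$ is invertible on $V$, we get $\omega=0$. Thus $\theta=d\xi$ for a holomorphic submersion $\xi:M\to V$. As $P\xi$ depends only on $a$ and $(1-P)\xi$ only on $b$,

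$$\xi(m_P(z,w))=P\xi(z)+(1-P)\xi(w), \tag{10}$$

and likewise for $Q$.

*Step 3: translations.* For $X,Y\in V$, Lemma 2 gives $P[X,Y]=[PX,Y]=[X,PY]$, and likewise for $Q$. Hence $PQ[X,Y]=[QX,PY]=QP[X,Y]$, so that $[ZX,Y]=0$. Since $ZV=V$, the fields in $V$ commute.

They are also complete. Let $X\in(1-P)V$. This is a field on $B$; take one local integral curve $b(t)$, for complex $|t|<\varepsilon$. By (6), for every $a$,

$$t\mapsto m_Q\big((a,b(t)),(a,b(0))\big)$$

is an integral curve of $QX$ starting at $(a,b(0))$. Its $A$-coordinate is an integral curve of $PQX=ZX$ starting at $a$. Since $\varepsilon$ does not depend on $a$, the field $ZX$ is complete. By (7), these fields make up $PV$. The same argument applies to $(1-P)V$.

The flows therefore define a holomorphic action $(v,z)\mapsto v\cdot z$ of the additive group $V$ on $M$. It satisfies $\xi(v\cdot z)=v+\xi(z)$.

*Step 4: the product.* Put $M'=\xi^{-1}(0)$. The action gives a biholomorphism $V\times M'\to M$, with inverse $z\mapsto(\xi(z),(-\xi(z))\cdot z)$. By (10), $M'$ is closed under both operations. Integrating (6) gives

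$$m_P(v\cdot z,\;v'\cdot w)=\big(Pv+(1-P)v'\big)\cdot m_P(z,w),$$

and likewise for $Q$. Finally, $TM'=\ker\theta=\ker Z$. $\square$

**Lemma 5** *There is a biholomorphism $M'\cong W_1\times W_2\times W_3\times W_4$ such that the two splittings of $M$ have the factors*

$$\begin{aligned}A&=PV\times W_1\times W_2,& B&=(1-P)V\times W_3\times W_4,\\ C&=QV\times W_1\times W_3,& D&=(1-Q)V\times W_2\times W_4.\end{aligned} \tag{11}$$

**Proof.** We work on $M'$, which is connected. Since $P$ and $Q$ commute on $TM'$, the map $Q$ acts there through its blocks $TA\to TA$ and $TB\to TB$. By Lemma 2,

$$Q\,dm_P(u,u')=dm_P(Qu,Qu'),\qquad P\,dm_Q(u,u')=dm_Q(Pu,Pu'). \tag{12}$$

Consider the two maps from $(M')^4$ to $M'$ given by

$$\Phi=m_P\big(m_Q(z_1,z_2),m_Q(z_3,z_4)\big),\qquad \Psi=m_Q\big(m_P(z_1,z_3),m_P(z_2,z_4)\big).$$

By (12), both derivatives vanish on the subspace

$$PQu_1=0,\quad P(1-Q)u_2=0,\quad(1-P)Qu_3=0,\quad(1-P)(1-Q)u_4=0.$$

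The four projections have constant ranks and sum to the identity, so this subspace has codimension $\dim M'$. Both maps send $(z,z,z,z)$ to $z$. Near the diagonal they are therefore submersions with the same kernels, and so with the same local fibers. Each such fiber meets the diagonal, where the maps agree. Hence $\Phi=\Psi$ near the diagonal, and then everywhere by analytic continuation.

By (2), $m_P$ makes $M'$ a product $A'\times B'$. The $A'$-coordinate of $\Phi$ does not involve $z_3,z_4$. Since $\Phi=\Psi$, the $A'$-coordinate of $m_Q(z,w)$ depends only on the $A'$-coordinates of $z$ and $w$. The same holds for $B'$. So $m_Q$ induces operations on $A'$ and $B'$ that satisfy (2). They give $A'=W_1\times W_2$ and $B'=W_3\times W_4$. $\square$

### 3.3 Using the density

So far the distribution has entered only through (3). We now return to the density, and use the method of finite differences from the Darmois–Skitovich theorem (Kagan et al., 1973).

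Write $\Delta_xf=f(\cdot+x)-f$. We need the following stability theorem (Hyers, 1961). *If $f$ is a continuous real function on a finite-dimensional real vector space and $|\Delta_x\Delta_y\Delta_zf|\le c$ for all $x,y,z$, then $f$ is within $c$ of a polynomial of degree at most two.*

For completeness, here is a proof by Székelyhidi's method of invariant means. Let $\mathsf M$ be a translation-invariant mean on bounded functions. Then $\beta(x,y)=\mathsf M(\Delta_x\Delta_yf)$ is symmetric, additive in each argument, and within $c$ of $\Delta_x\Delta_yf$. Being locally bounded, it is bilinear. So $f_1(v)=f(v)-\beta(v,v)/2$ has second differences bounded by $c$. In the same way, $\mathsf M(\Delta_xf_1)$ is linear in $x$ and within $c$ of $f_1(x)-f_1(0)$.

**Lemma 6** *The product $M=V\times W_1\times\dots\times W_4$ is a decomposition, and the law of its $V$-component is $\asymp$ a Gaussian law on $V$. If both splittings are exact, the five components are independent and the first is Gaussian.*

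**Proof.** Any two of the spaces

$$PV,\quad(1-P)V,\quad QV,\quad(1-Q)V$$

are complementary. Indeed, each has dimension $\frac12\dim V$ by (7), and a vector lying in two of them is annihilated by the invertible map $Z$.

Let $\ell(v,w)$, with $w=(w_1,\dots,w_4)$, be the logarithm of the density of $\mu$. As reference measure, use Lebesgue measure on $V$ times a smooth positive volume form on each $W_i$. Then $\ell$ is continuous. By (11), the reference measure is a product for both splittings. Bounded dependence therefore implies that

$$\ell(z)+\ell(z')-\ell(m_P(z,z'))-\ell(m_P(z',z))$$

is bounded almost everywhere, and hence everywhere. The same holds for $Q$. Fixing $z'$, we obtain continuous functions with

$$\begin{aligned}\ell&=\ell_A(Pv,w_1,w_2)+\ell_B((1-P)v,w_3,w_4)+O(1)\\&=\ell_C(Qv,w_1,w_3)+\ell_D((1-Q)v,w_2,w_4)+O(1).\end{aligned} \tag{13}$$

Fix $w$. Subtract the two expressions and take three differences in $v$, with increments in $PV$, $QV$ and $(1-Q)V$. This removes $\ell_B$, $\ell_D$ and $\ell_C$. Since $P$ maps each of these three spaces onto $PV$, all third differences of $\ell_A$ in its first argument are bounded, uniformly in $w$. The same holds for $\ell_B$. The stability theorem now gives

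$$\ell(v,w)=\psi_w(v)+\ell(0,w)+O(1), \tag{14}$$

where $\psi_w$ is a real polynomial of degree at most two with $\psi_w(0)=0$.

Next, $\psi_w$ does not depend on $w$. Suppose that $w$ and $\tilde w$ differ only in $w_1$. By (13), the polynomial $\psi_w-\psi_{\tilde w}$ is bounded, and so constant, on each coset of $(1-P)V$ and on each coset of $(1-Q)V$. These two spaces span $V$, so the polynomial is zero. The other three coordinates are treated in the same way.

Thus the density is $\asymp e^{\psi(v)}e^{\ell(0,w)}$. Since it is integrable, $e^\psi$ is a multiple of a nondegenerate Gaussian density.

Finally, taking marginals in the two splittings shows that the law of $w$ is $\asymp\mu_{12}\otimes\mu_{34}$ and $\asymp\mu_{13}\otimes\mu_{24}$, where subscripts indicate marginals. The second relation gives $\mu_{12}\asymp\mu_1\otimes\mu_2$ and $\mu_{34}\asymp\mu_3\otimes\mu_4$. So the $w_i$ are boundedly dependent.

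If both splittings are exact, every error term in this proof is zero and every comparison is an equality. $\square$

**Lemma 7** *Let $h:\mathbb C^a\to\mathbb C^b$ be holomorphic. If the laws of $y$ and $h(y)$ are both $\asymp$ nondegenerate Gaussian laws, then $h$ is affine.*

**Proof.** For small $\varepsilon>0$, the subharmonic function $e^{\varepsilon|h|^2}$ is integrable against a Gaussian density. The mean value inequality on the unit ball about $z$ gives $e^{\varepsilon|h(z)|^2}\le ce^{c|z|^2}$. So $h$ grows at most linearly, and is affine. $\square$

**Proof of Theorem 2.** Use the prime decomposition to write $M=\mathbb C^k\times Y_1\times\dots\times Y_r$. Let $Q$ belong to an arbitrary splitting.

Fix $j\ge1$, and let $P$ belong to the splitting with $A=Y_j$ and $B$ the product of the other factors. By (11) and Lemma 6, $PV\times W_1\times W_2$ is a decomposition of $y_j$ whose first component is nearly Gaussian. But $y_j$ is irreducible and not nearly Gaussian. Hence $PV=0$, so $V=0$, and one of $W_1,W_2$ is a point.

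It follows that $m_Q$ copies its $Y_j$-coordinate from one fixed argument. Its other coordinates do not depend on the $Y_j$-coordinates of the arguments. Since this holds for every $j$, the operation $m_Q$ induces an operation $m_0$ on $\mathbb C^k$.

The map $m_Q$ carries $\mu\otimes\mu$ to $\mu_C\otimes\mu_D\asymp\mu$. So $m_0$ carries $\gamma\otimes\gamma$ to a law $\asymp\gamma$, and is affine by Lemma 7. By (2), $m_0(v,v')=Q_0v+(1-Q_0)v'$ for a linear projection $Q_0$.

Apply this to the splitting that separates $\tilde y_i$ from the remaining components. Let $Q_i$ be the resulting projection of $\mathbb C^k$, and let $I_i$ be the set of indices $j$ copied from the first argument. The tangent projections of these $m$ splittings sum to the identity and annihilate each other. So the $I_i$ form a partition, and the $Q_i$ belong to a direct sum. The retraction onto the fiber of $\tilde y_i$ through a base point identifies $\tilde y_i$ biholomorphically with $(Q_iy_0,(y_j)_{j\in I_i})$.

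The variables $Q_iy_0$ are boundedly dependent. The cross terms between them in the logarithm of the density of $\gamma$ are therefore bounded, and hence zero. This is independence under $\gamma$.

Now suppose that the second decomposition is also prime. Each of its irreducible components that is not nearly Gaussian must correspond to a single $y_j$ with $j\ge1$. Exchanging the roles of the two decompositions shows that every such $y_j$ occurs. The two nearly Gaussian parts are then related by a biholomorphism, which is affine by Lemma 7.

The exact version follows by the same argument, using the last statement of Lemma 6. $\square$

**Proof of Corollary 1.** Put $\mathbf h=\tilde{\mathbf f}^{-1}\circ\mathbf f$, so that $\mathbf h(\mathbf s)$ has the law of $\tilde{\mathbf s}$. After the nearly Gaussian coordinates are collected, the coordinates of $\mathbf s$ and those of $\mathbf h(\mathbf s)$ are two prime decompositions of $\mathbf s$. Automorphisms of $\mathbb C$ are affine. By Theorem 2, $\mathbf h$ is therefore affine and mixes only nearly Gaussian coordinates. On these it carries one product Gaussian law to another.

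What remains is the linear computation of Eriksson and Koivunen (2006). Center and rescale the coordinates so that both Gaussian laws have covariance $E\zeta\zeta^*=1$ and nonnegative diagonal pseudo-covariances $E\zeta\zeta^T$, say $\Lambda$ and $\tilde\Lambda$. Their entries are the circularity coefficients. Then $\mathbf h$ acts by a unitary matrix $U$ with $U\Lambda U^T=\tilde\Lambda$, so that $U\Lambda^2U^*=\tilde\Lambda^2$.

If the entries of $\Lambda$ are distinct, $U$ is a permutation matrix times a diagonal matrix. If two entries agree, a real rotation of those two coordinates preserves the Gaussian law. It then preserves bounded dependence, and gives a different solution. $\square$

Corollary 1 also holds when $\mathbf f$ and $\tilde{\mathbf f}$ are proper holomorphic embeddings of $\mathbb C^n$ in a larger complex space. The support of the observed law is then the image of $\mathbf f$, and it lies in the image of $\tilde{\mathbf f}$. Both images are closed connected submanifolds of dimension $n$, so they coincide, and $\tilde{\mathbf f}^{-1}\circ\mathbf f$ is again an automorphism.

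## 4 Examples

### 4.1 Uniqueness under strong dependence

Let the sources have a density proportional to

$$w(\mathbf s)\exp(-|s_1|-\dots-|s_n|),$$

where $w$ is any continuous function lying between two positive constants. No source is nearly Gaussian. By Corollary 1, the sources are identified after any number of linear maps and coupling layers, without knowledge of $w$ or of its bounds.

These laws are dense in total variation among all laws with densities. To approximate a continuous density $p$, let $w$ be $p(\mathbf s)\exp(\sum_j|s_j|)$ truncated to $[1/c,c]$, and let $c\to\infty$. In particular, for $n\ge2$ the mutual information of the sources can be arbitrarily large.

### 4.2 Non-uniqueness without the assumptions

*The constant bound cannot be replaced by a polynomial one.* On $\mathbb C^2$, take the density proportional to $(1+|s_1|^2+|s_2|^2)^{-3}$. Its marginals are proportional to $(1+|s_j|^2)^{-2}$, and are not nearly Gaussian. The ratio of the joint density to the product of the marginals lies between multiples of $(1+|\mathbf s|^2)^{-1}$ and $1+|\mathbf s|^2$. Yet every unitary map preserves the law.

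*Positivity cannot be dropped.* Let $s_1$ be uniform on the unit disk, and let $s_2$ be independent of it, with density proportional to $(1+|s_2|^2)^{-2}$. Then $s_1$ and $s_1+s_2$ are also boundedly dependent.

*Holomorphy cannot be dropped.* The constructions of Hyvärinen and Pajunen (1999) give different solutions even under exact independence.

We do not know whether Assumption 2 is necessary.

## 5 Discussion

For unrestricted mixing, independence is too weak to determine the sources. For bijective holomorphic mixing, it is more than is needed. Under Assumptions 1 and 2, the prime components depend on the data distribution only up to a bounded reweighting. A selection effect of bounded strength therefore leaves them exactly unchanged. Their number and dimensions are determined by the distribution and need not be specified in advance. Linear mixing inside a nearly Gaussian part is the only nontrivial ambiguity.

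The results have three limitations. First, the data and the components are complex. Real linear maps that are not complex linear are excluded, and we do not split a complex source into two real ones. Second, both bounded dependence and being nearly Gaussian are conditions on the tails, which a finite sample cannot verify. Third, we prove identifiability but give no estimator. By Proposition 1, approximate independence in the sense of convergence in distribution does not single out the sources among all automorphisms. An estimation procedure will need further control, for example on the growth of the separating function.
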